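# A Short Proof of the Worst-Case LP Bounds for Location Problems with Interconnected Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits two flow models for the median problem with interconnected facilities, in the version with no prescribed number of open facilities. For $N\ge 3$ candidate facilities, Kuzbakov and Ljubić showed that the LP-relaxations of both models can fall to a fraction $1/(N-2)$ of the optimum. They also showed that the multi-commodity model is strictly stronger than the single-commodity one, and that the infimum of the ratio of the two LP-values is at most $e/(N-1)$. We obtain all these worst-case statements from one star graph, by measuring the flow on a single edge. The proof needs no recurrence or limit, and it improves $e/(N-1)$ to $1/(N-2)$. A separate argument shows that this infimum equals $1/(N-1)$ for $N\ge5$.

*Keywords:* Combinatorial Optimization, Discrete Location Problems, Network Design, Flow Formulations, LP-relaxations

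## 1. Introduction

This paper concerns the *Median Problem with Interconnected Facilities* (MPIF) of Cherkesly et al. [3]. Customers are allocated to open facilities, and the open facilities must form a connected network containing a root. Connectivity can be enforced by a single flow (model SW) or by one flow per facility (model MW).

The main theoretical result of Kuzbakov and Ljubić [6, Propositions 2 and 3, Corollary 1] compares these models. Write $I$ for the set of candidate facilities, OPT for the optimal value and $v_{\rm LP}$ for the value of an LP-relaxation. The result states that MW is strictly stronger than SW, and that

$$
\inf\frac{v_{\rm LP}(\mathrm{SW})}{\mathrm{OPT}}\le\frac1{|I|-2},\qquad
\inf\frac{v_{\rm LP}(\mathrm{MW})}{\mathrm{OPT}}\le\frac1{|I|-2},\qquad
\inf\frac{v_{\rm LP}(\mathrm{SW})}{v_{\rm LP}(\mathrm{MW})}\le\frac e{|I|-1}. \tag{1}
$$

Here $|I|\ge3$ is fixed, and the infima run over feasible instances with a positive denominator. "Strictly stronger" means that the bound of MW is never smaller than that of SW and is sometimes larger.

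The proof in [6] uses two constructions. A star with costs on three scales gives the first two inequalities. A long path gives the third: the flow constraints are propagated node by node, a geometric series is summed, and $e$ appears as a limit.

**Our contribution**

- We prove the whole result with the star alone, using one customer and one nonzero cost. If $k$ leaves can serve the customer, then MW has value $1/k$, whereas the value of SW does not depend on $k$. The two extreme choices of $k$ give all of (1), with a smaller constant in the third inequality. The path construction and its analysis are no longer needed.
- Independently of this proof, we show that the third infimum equals $1/(|I|-1)$ for $|I|\ge5$, and that the first two are at most $4/(|I|-2)^2$ for even $|I|\ge4$.

Sections 1.1 and 1.2 give the notation and the earlier work, and Section 2 states the models. The complete proof is in Section 3.1, with variants in Section 3.2. Section 4 contains the sharper bounds, and Section 5 concludes.

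### 1.1. Problem definition and notation

Let $I=\{0,1,\dots,n\}$ with root $0$, so that $n=|I|-1$. In the graph $G_I=(I,E_I)$, two facilities are adjacent when their distance is at most $r$. Facility $i$ has opening cost $g_i\ge0$. Customer $j\in J$ has demand $d_j\ge0$ and unit allocation costs $c_{ji}\ge0$. It may be served by the facilities in $I(j)=\{i\in I: c_{ji}\le R\}$, where $R$ is the covering radius.

**Definition 1 (MPIF).** Open a set of facilities that contains $0$ and induces a connected subgraph of $G_I$, and allocate each customer $j$ to an open facility $i(j)\in I(j)$. The objective is to minimize the opening costs plus $\sum_j d_jc_{j\,i(j)}$.

As in the examples of [6], no cardinality constraint is imposed on the open facilities.

A *flow* $x$ assigns nonnegative values to the two orientations of each edge. We write $x[k,\ell]=x_{k\ell}+x_{\ell k}$ for its *load* on the edge $\{k,\ell\}$. The amount it *delivers* to a node is the inflow minus the outflow there.

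### 1.2. Related literature

The single-commodity model comes from [3], and the multi-commodity model from [6]. We know of no proof of (1) other than the one in [6]. Our argument draws on the following work.

- **The original proof.** Our star is the graph of Example 1 in [6]. The fractional points we use extend the two points in Appendix A of that paper, and summing the commodities is the argument of its Corollary 1. What we add is the parameter $k$, which lets this graph also separate the two models, and a direct verification of the LP-values.
- **Aggregated linking constraints.** On the star, the two models differ much as the classical weak and strong formulations of simple plant location do; see Krarup and Pruzan [5].
- **Flow models in network design.** Gollowitzer and Ljubić [4] compare LP-relaxations for connected facility location, where edges carry costs. Bateni et al. [2, Appendix C] show that a flow relaxation of the budgeted Steiner tree problem has an unbounded gap already on trees. Spreading a fractional solution over many leaves that share a route to the root is a known device.

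No result of these papers is used in our proofs.

## 2. Mathematical models for the MPIF

We state the LP-relaxations directly. The integer models also require $y$ to be binary. Both relaxations minimize

$$
\sum_{i\in I}g_iy_i+\sum_{j\in J}\sum_{i\in I(j)}d_jc_{ji}w_{ji}
$$

over $y\in[0,1]^I$ with $y_0=1$, subject to

$$
\sum_{i\in I(j)}w_{ji}=1,\qquad 0\le w_{ji}\le y_i\qquad (j\in J,\ i\in I(j)). \tag{2}
$$

For a customer $j$ that is also a facility, we put $c_{jj}=0$ and $w_{jj}=y_j$. Connectivity is imposed in one of two ways.

**Single-commodity model SW.** A flow $f$ delivers $y_i$ to every $i\ne0$, and

$$
f[k,\ell]\le n\min\{y_k,y_\ell\}\qquad(\{k,\ell\}\in E_I). \tag{3}
$$

**Multi-commodity model MW.** For every $i\neq0$, a flow $h^i$ delivers $y_i$ to $i$ and zero to every node outside $\{0,i\}$, and

$$
h^i[k,\ell]\le \min\{y_k,y_\ell\}\qquad(\{k,\ell\}\in E_I). \tag{4}
$$

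These are the systems (9) and (10) of [6]. The balance equations at the root are omitted because the other balance equations imply them.

## 3. Comparing the two flow models

### 3.1. The proof

**Example 1.** Let $n\ge2$ and $1\le k\le n-1$. The graph $G_I$ is the star with center $1$, so its edges are $\{0,1\}$ and $\{1,2\},\dots,\{1,n\}$. There is one customer $j\notin I$, with $d_j=1$. It can be served exactly by the facilities in $K=\{2,\dots,k+1\}$, at zero allocation cost. We set $g_1=1$ and all other opening costs to zero, so the objective function is $y_1$.

**Proposition 1.** *In Example 1,*

$$
\mathrm{OPT}=1,\qquad v_{\rm LP}(\mathrm{SW})=\frac1{n-1},\qquad v_{\rm LP}(\mathrm{MW})=\frac1k .
$$

*Proof.* Every path from the root to $K$ passes through node $1$, and opening $\{0,1,2\}$ is feasible. Hence $\mathrm{OPT}=1$.

By (2), we have $\sum_{i\in K}y_i\ge1$. Everything that a flow delivers must cross $\{0,1\}$, the only edge at the root. Therefore

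$$
\text{in SW:}\qquad 1+y_1\le\sum_{i\ne0}y_i\le f[0,1]\le n\,y_1, \tag{5}
$$

$$
\text{in MW:}\qquad 1\le\sum_{i\in K}y_i\le\sum_{i\in K}h^i[0,1]\le k\,y_1. \tag{6}
$$

Thus $y_1\ge1/(n-1)$ in SW and $y_1\ge1/k$ in MW.

To attain these bounds, give $y_1$ the value of the bound. Put $y_i=w_{ji}=1/k$ for $i\in K$ and $y_i=0$ for $i>k+1$. Send $y_i$ units to each $i\neq0$ along its unique path from the root.

In MW, each nonzero commodity has value $1/k$ and visits only nodes with $y$-value at least $1/k$, so (4) holds. In SW, the edge $\{0,1\}$ has load $1+y_1=ny_1$, and each other edge $\{1,i\}$ has load $y_i\le 1\le ny_1$, so (3) holds. $\square$

**Theorem 1.** *Let $|I|\ge3$.*

*(a) There is an instance with $v_{\rm LP}(\mathrm{SW})=v_{\rm LP}(\mathrm{MW})=\mathrm{OPT}/(|I|-2)>0$.*

*(b) There is an instance with*

$$
\frac{v_{\rm LP}(\mathrm{SW})}{v_{\rm LP}(\mathrm{MW})}=\frac1{|I|-2}<\frac e{|I|-1}.
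$$

*(c) Every feasible instance has $v_{\rm LP}(\mathrm{SW})\le v_{\rm LP}(\mathrm{MW})$. If $|I|\geq4$, the inequality is strict for some instance.*

*In particular, (1) holds and MW is strictly stronger than SW.*

*Proof.* For (a), take $k=n-1$ in Proposition 1. For (b), take $k=1$ and note that $1/(n-1)\le2/n<e/n$.

For (c), let $(y,w,h)$ be feasible for MW. The flow $f=\sum_{i\ne0}h^i$ delivers $y_i$ to every $i\neq0$, and summing (4) over the $n$ commodities gives (3). So $(y,w,f)$ is feasible for SW and has the same cost. Strictness follows from (b). $\square$

### 3.2. Variants

The argument also covers the following situations.

- **Euclidean distances.** The proof is unchanged if edges are added among $2,\dots,n$ and we keep routing along the star. On the real line, place the root at $0$, facility $1$ at $1$, the customer and $K$ at $2$, and the remaining facilities at $3/2$. With $r=1$ and $R=1/4$, this realizes Example 1 with such additional edges.
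- **Positive costs.** Replacing the zero costs by $\delta>0$, while keeping $I(j)=K$, changes each of the three values by at most $(n+1)\delta$. So (1) also holds over instances with positive costs.
- **Benders models.** The models SV and MV of [6] project out $w$. In Example 1, allocation is free and this projection is just $\sum_{i\in K}y_i\ge1$, so the values are the same.
- **The covering problem.** In the covering variant with unit weights, the objective in Example 1 is $y_1+1-z$, where $0\le z\le\min\{1,\sum_{i\in K}y_i\}$ replaces (2). Writing $z$ for the leading $1$ in (5) and (6) gives $y_1\ge\beta z$, with $\beta=1/(n-1)$ and $\beta=1/k$ respectively. The objective is then at least $\beta z+1-z\ge\beta$. The same fractional points with $z=1$ attain $\beta$, and the integer optimum is still $1$.

Summing the commodities leaves $y$ unchanged, so part (c) of Theorem 1 also holds for the Benders and covering models.

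## 4. Sharper bounds

This section is not needed for Theorem 1. We first determine the third infimum in (1). We use the flow decomposition theorem [1, Section 3.5]: every flow is a nonnegative combination of directed cycles and of simple directed paths that run from nodes with net outflow to nodes with net inflow.

**Proposition 2.** *Every feasible MPIF instance with $|I|\ge2$ satisfies $v_{\rm LP}(\mathrm{MW})\le(|I|-1)\,v_{\rm LP}(\mathrm{SW})$. For each $|I|\ge5$, some instance with positive LP-values attains equality.*

*Proof.* Let $(y,w,f)$ be optimal for SW. Decompose $f$ and discard the cycles. All paths start at the root, and those ending at $i\ne0$ have total weight $y_i$. Let $t_i\ge y_i$ be the total weight of the paths that visit $i$, and put

$$
y'_0=1,\qquad y'_i=\min\{1,\,ny_i,\,t_i\}\quad(i\ne0).
$$

Then $y\le y'\le ny$. To build $h^i$, truncate at $i$ the paths that visit $i$ and multiply their weights by $y'_i/t_i\le1$. If $t_i=0$, take $h^i=0$. This flow delivers $y_i'$ to $i$.

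Consider an edge with endpoint $\ell$. Since the paths are simple, the load of $h^i$ on this edge is at most $y_i'\le1$ and, if $\ell\ne0$, at most $t_\ell$. It is also at most the load of $f$, and hence at most $ny_\ell$. So the load is at most $y'_\ell$, which proves (4) for $y'$.

Keep $w$, except that for $j\in I\cap J$ we raise $w_{jj}$ to $y_j'$ and lower the other $w_{ji}$ by the same total amount. Then (2) holds, allocation costs do not increase, and opening costs grow by a factor of at most $n$. This proves the inequality.

For equality, take the edges $\{0,2\},\{0,3\},\{2,1\},\{3,1\},\{1,4\}$ and leave any further facilities isolated. Use one customer with $I(j)=\{4\}$, and let $g_1=1$ be the only nonzero cost. In MW, commodity $4$ sends one unit across $\{1,4\}$, so $v_{\rm LP}(\mathrm{MW})=1$.

In SW, set $y_0=y_2=y_3=y_4=w_{j4}=1$, $y_1=1/n$, and all other $y_i$ to zero. Supply nodes $2$ and $3$ directly. Split the $1+1/n$ units destined for nodes $1$ and $4$ equally between the two routes to node $1$. The edges at node $1$ have load at most $1=ny_1$, and the other two have load at most $2\le n$. Hence $v_{\rm LP}(\mathrm{SW})\le1/n$, and equality follows from the first part. $\square$

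The first two bounds in (1) do not have the right order of magnitude, because (4) limits the flow on each edge at a node but not the total flow through it.

**Proposition 3.** *If $|I|=2m+2$ with $m\ge1$, some instance has $\mathrm{OPT}=1$ and $v_{\rm LP}(\mathrm{SW})\le v_{\rm LP}(\mathrm{MW})\le1/m^2$.*

*Proof.* Take facilities $0,1,a_1,\dots,a_m,b_1,\dots,b_m$. Join each $a_s$ to $0$ and $1$, and make $\{1,b_1,\dots,b_m\}$ a clique. Use one customer with $I(j)=\{b_1,\dots,b_m\}$, and let $g_1=1$ be the only nonzero cost. Node $1$ separates the root from $I(j)$, so $\mathrm{OPT}=1$.

Set $y_1=1/m^2$ and $y_{a_s}=y_{b_s}=w_{jb_s}=1/m$. Route commodity $a_s$ directly and commodity $1$ through $a_1$. For commodity $b_t$, send $1/m^2$ units along each of the $m$ edge-disjoint paths $0,a_s,1,b_s,b_t$, omitting the last step when $s=t$. All constraints (4) hold, so $v_{\rm LP}(\mathrm{MW})\le1/m^2$. Theorem 1(c) gives the remaining inequality. $\square$

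## 5. Conclusions

The worst-case results of [6] follow from the two inequalities (5) and (6), both read off the root edge of a star. The constant $e$ in the original comparison comes from the choice of example: without a cardinality constraint, the exact worst ratio between the two LP-values is $1/(|I|-1)$ for $|I|\ge5$. We have not determined the exact worst ratios to OPT. Proposition 3 gives only an upper bound on them.

## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[2] M. Bateni, M. Hajiaghayi, and V. Liaghat. Improved approximation algorithms for (budgeted) node-weighted Steiner problems. arXiv:1304.7530, 2013.

[3] M. Cherkesly, M. Landete, and G. Laporte. Median and covering location problems with interconnected facilities. *Computers & Operations Research*, 107:1–18, 2019.

[4] S. Gollowitzer and I. Ljubić. MIP models for connected facility location: A theoretical and computational study. *Computers & Operations Research*, 38(2):435–449, 2011.

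[5] J. Krarup and P. M. Pruzan. The simple plant location problem: Survey and synthesis. *European Journal of Operational Research*, 12:36–81, 1983.

[6] Y. Kuzbakov and I. Ljubić. New formulations for two location problems with interconnected facilities. *European Journal of Operational Research*, 314(1):51–65, 2024. doi:10.1016/j.ejor.2023.09.030.
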